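# Fine-Grained Complexity of Model Checking for Disjunctive Modal Dependence Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ebbing and Lohmann proved that model checking for disjunctions of dependence atoms of arity at most $k$ takes polynomial time, and that for $k\ge1$ it becomes NP-complete when $\Diamond$ is added. We consider formulae built from literals and such atoms by $\vee$ and $\Diamond$, with modal depth at most $d$. For fixed $k$ and $d$ we give an algorithm whose running time has exponent
$$e(k,d)=(d+1)(2^k-1)+1 .$$

We prove unconditionally that this is the exact exponent for monotone circuits and for constant-depth circuits that receive the team as their input.

For deterministic algorithms we prove an equivalence. The exponent is optimal for all $k$ and $d$ if and only if satisfiability of CNF formulae $\Gamma$ with $v$ variables and unrestricted clause width cannot be decided in time $2^{(1-\eta)v}|\Gamma|^{O(1)}$ for any $\eta>0$. Moreover, lowering the exponent for a single pair $(k,d)$ would lower it by a constant fraction for all pairs with large $e(k,d)$.

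**ACM Subject Classifiers:** F.2.2 Complexity of proof procedures; F.4.1 Modal logic; D.2.4 Model checking

## 1 Introduction

A table satisfies a functional dependency if some of its columns determine another one. A table that violates several dependencies may still fall into parts that each satisfy one of them. Dependence logic expresses this by a disjunction of *dependence atoms*. In Väänänen's *modal dependence logic* (MDL) [Vää08] the table is a set of worlds of a Kripke structure, called a *team*, and modal operators move the team along the accessibility relation.

Ebbing and Lohmann [EL12] classified model checking for almost all operator fragments of MDL as tractable or NP-complete. One of their tractable cases has an unusual algorithm. A disjunction of more than $\log n$ dependence atoms holds in every team of $n$ worlds, since each atom can take half of the remaining worlds. For fewer atoms, of arity at most $k$, one tries all $n^{2^k}$ tuples of determining functions and evaluates a classical formula for each. They also showed that adding $\Diamond$ gives NP-completeness for $k\ge1$, using formulae of growing modal depth, and they left $k=0$ open.

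Müller and Vollmer [MV13] later classified fragments given by sets of Boolean functions. Mahmood and Meier [MM20] studied parameterised versions of the propositional problem; their hardness result for the parameter arity uses conjunction. Fixed disjunctions of first-order dependence atoms were examined by Kontinen [Kon13] and by Fröhlich, Kolaitis and Meier [FKM25]. These results place problems in complexity classes. We are not aware of an earlier lower bound on the degree of the polynomial in Ebbing and Lohmann's tractable case.

In this paper we study that degree for the fragment with $\vee$ and $\Diamond$, arity at most $k$ and modal depth at most $d$. No further operator can be admitted: conjunction, classical disjunction and $\Box$ each cause NP-completeness at arity zero and depth at most one ([EL12, Theorems 3.2 and 5.2] and Proposition 2.7). Throughout we write
$$e=e(k,d)=(d+1)(2^k-1)+1 .$$

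Table 1 lists the results. Without modalities $e=2^k$, so the exhaustive search of Ebbing and Lohmann can be sped up by a factor of about $n$, and by no further power of $n$ in the settings of rows two to four. For unary atoms $e=d+2$, so each level of modal depth costs one factor $n$. For arity zero $e=1$ at every depth, and the same algorithm handles the arity-zero case left open in [EL12] in polynomial time (Corollary 3.4).

| Model | Exponent | Assumption | Reference |
|---|---|---|---|
| deterministic time | $\le e$ | none | Theorem 3.3 |
| monotone circuits | $=e$ | none | Theorem 5.4 |
| constant-depth circuits | $=e$ | none | Theorem 5.4 |
| deterministic time | $=e$ | CNF-SAT hypothesis holds | Theorem 5.2 |
| deterministic time | $\le(1-\eta)e+c$ | CNF-SAT hypothesis fails | Theorem 5.2 |

*Table 1: Exponents for fixed arity $k$ and depth $d$. Circuits are built for a given structure and formula and read the team. The constants $\eta>0$ and $c$ do not depend on $k$ and $d$.*

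The *CNF-SAT hypothesis* says that exhaustive search is essentially optimal for CNF formulae of unrestricted width (see [ABDN18] and Definition 2.5). It is weaker than the strong exponential time hypothesis, which concerns constant width and whose refutation was announced in 2026 (see the account in [Chu26]). To our knowledge the CNF-SAT hypothesis remains open. By the last two rows of the table it is exactly the assumption needed. Equivalences of this kind, with other hypotheses, are known for first-order model checking [GIKW19, LL26].

Like the reductions of Pătraşcu and Williams [PW10], ours turns a CNF formula into an instance of exponential size. The variables become entries in the tables of the determining functions, and the worlds become clauses. The obstacle is that a world reads only one entry of each table. A clause, however, may contain a constant fraction of the variables, located anywhere, and an exact exponent leaves room for only an arbitrarily small fraction of auxiliary variables. We therefore store the assignment together with a few parity checks, so that every sufficiently small set of variables can be recovered from one entry per table.

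This requirement is that of a *batch code* in the sense of Ishai, Kushilevitz, Ostrovsky and Sahai [IKOS04]. We meet it with the expander codes of Sipser and Spielman [SS96]; local recovery of several erasures in such codes was considered in [RMV15]. The circuit bounds then follow from the clique lower bounds of Alon and Boppana [AB87] and Amano [Ama10]. Choudhury, Limaye, Sreenivasaiah and Srinivasan made a similar use of Amano's theorem for orthogonal vectors, as described in [Chu26].

## 2 Disjunctive modal dependence logic

We recall only the part of MDL that is needed. Logarithms are binary. Constants in $O(\cdot)$ may depend on $k$ and $d$, and $\tilde O(\cdot)$ also hides polylogarithmic factors.

**Definition 2.1.** (Syntax) The set $\mathsf D_{k,d}$ consists of the formulae
$$\varphi::=\top\mid\bot\mid p\mid\neg p\mid \mathrm{dep}(p_1,\dots,p_r;q)\mid\neg\mathrm{dep}(p_1,\dots,p_r;q)\mid\varphi\vee\varphi\mid\Diamond\varphi$$
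in which always $r\le k$ and $\Diamond$ is nested at most $d$ times.

**Definition 2.2.** (Semantics) Let $W=(S,R,\pi)$ be a finite Kripke structure and $T\subseteq S$. We write $u(p)=1$ if $p\in\pi(u)$ and $u(p)=0$ otherwise. The formula $\top$ always holds, while $\bot$ and negated dependence atoms hold only in the empty team. A literal holds in $T$ if it is true in all worlds of $T$. Further,

- $W,T\models\mathrm{dep}(\bar p;q)$ iff there is a Boolean function $f$ with $u(q)=f(u(\bar p))$ for all $u\in T$;
- $W,T\models\varphi\vee\psi$ iff $T=T_1\cup T_2$ with $W,T_1\models\varphi$ and $W,T_2\models\psi$;
- $W,T\models\Diamond\varphi$ iff there is a team $T'$ with $W,T'\models\varphi$ that contains a successor of every world of $T$.

**Definition 2.3.** (Time exponent) The problem $\mathrm{MC}_{k,d}$ asks whether $W,T\models\varphi$, given $W$, $T$ and $\varphi\in\mathsf D_{k,d}$. The structure is given by listing the successors and the true propositions of each world, and $N$ denotes the input length. Let $\tau(k,d)$ be the infimum of all $c$ such that a deterministic random access machine solves $\mathrm{MC}_{k,d}$ in time $O(N^c)$.

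We have $\tau(k,d)\ge1$, since verifying the formula $p$ requires a look at each world of the team.

**Definition 2.4.** (Circuit exponents) For given $W$ and $\varphi$ let $F_{W,\varphi}:\{0,1\}^S\to\{0,1\}$ map the characteristic vector of $T$ to $1$ iff $W,T\not\models\varphi$. Circuits have AND and OR gates of unbounded fan-in over variables, negated variables and constants. Their size is the number of wires. They are *monotone* if no negated variable occurs.

Let $\mu(k,d)$ be the infimum of all $c$ such that the functions $F_{W,\varphi}$ with $\varphi\in\mathsf D_{k,d}$ have monotone circuits of size $O(|S|^c)$. Let $\alpha(k,d)$ be the infimum of all $c$ such that they have circuits of size $O(|S|^c)$ and some constant depth. The constants must not depend on $W$ or $\varphi$.

**Definition 2.5.** (CNF-SAT hypothesis) The hypothesis states that there are no constants $\eta>0$ and $c$ such that satisfiability of CNF formulae $\Gamma$ with $v$ variables can be decided deterministically in time $O(2^{(1-\eta)v}|\Gamma|^c)$.

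In input formulae we assume that no variable occurs twice in a clause. The *width* of a clause is its number of literals.

Before turning to complexity we restate truth as a covering property. The *leaves* of $\varphi$ are the occurrences of subformulae without $\vee$ and $\Diamond$. The *depth* of a leaf is the number of diamonds above it. From now on an *atom* is a leaf of the form $\mathrm{dep}(\bar p;q)$, and a *choice* assigns to each atom a Boolean function of the same arity.

A world $u$ *agrees* with an atom $\mathrm{dep}(\bar p;q)$ with chosen function $f$ if $u(q)=f(u(\bar p))$. It agrees with any other leaf if $\{u\}$ satisfies that leaf. A leaf of depth $j$ *covers* a world $s$ if some walk of exactly $j$ steps from $s$ ends in a world that agrees with the leaf.

**Lemma 2.6.** *$W,T\models\varphi$ holds iff under some choice every world of $T$ is covered by a leaf of $\varphi$.*

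*Proof.* We use induction on $\varphi$. For leaves this is the definition. For $\psi_1\vee\psi_2$ the choices for the two sides are independent, and we may take as $T_i$ the worlds of $T$ covered by leaves of $\psi_i$. A world is covered in $\Diamond\psi$ iff it has a successor that is covered in $\psi$. So for $\Diamond\psi$ we may take as $T'$ the set of all worlds covered in $\psi$. ∎

In particular, satisfaction passes to subteams, so $F_{W,\varphi}$ is monotone.

The next observation explains why $\Box$ is excluded. Recall that $T$ satisfies $\Box\varphi$ iff the set of all successors of worlds of $T$ satisfies $\varphi$. The proof flattens the construction of [EL12, Theorem 3.4].

**Proposition 2.7.** *Model checking is NP-complete for the formulae $\bigvee_{i=1}^v\Box\,\mathrm{dep}(;p_i)$.*

*Proof.* Membership in NP is [EL12, Proposition 3.1]. Given a CNF formula over $x_1,\dots,x_v$, take for each clause a world with two successors. Make $p_i$ true in both if the clause contains $x_i$, in neither if it contains $\neg x_i$, and in exactly one otherwise. A set of clause worlds satisfies $\Box\,\mathrm{dep}(;p_i)$ iff all its clauses contain $x_i$ or all contain $\neg x_i$. Hence the team of all clause worlds satisfies the disjunction iff the CNF formula is satisfiable. ∎

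## 3 Upper bounds

We begin by applying the halving argument of [EL12, Proposition 4.3] to each depth separately. For an atom $\mathrm{dep}(\bar p;q)$ with number $i$ and depth $d_i$, let $A_i(s)$ be the set of pairs $(u(\bar p),u(q))$, where $u$ ranges over the ends of walks of length $d_i$ from $s$. Under the function $f_i$ this atom covers $s$ iff $f_i(a)=c$ for some $(a,c)\in A_i(s)$.

**Lemma 3.1.** *Given an instance of $\mathrm{MC}_{k,d}$ with $n=|T|\ge1$, one can compute in time $\tilde O(N)$ a team $T^*\subseteq T$, a list of $m\le(d+1)\log n$ atoms with depths $d_1\le\dots\le d_m$, and their sets $A_i(s)$, such that the following holds for all $T'\subseteq T$. We have $W,T'\models\varphi$ iff under some choice the listed atoms cover $T'\cap T^*$.*

*Proof.* First remove from $T$ the worlds covered by leaves that are not atoms. These worlds do not depend on the choice.

Second, suppose that some depth has more than $\log n$ atoms, and let $j$ be the least such depth. A world with a walk of length $j$ is covered by any given atom of depth $j$ under at least one of the two constant functions. So each of these atoms in turn can cover at least half of the still uncovered worlds of this kind, and together they cover all of them. The other worlds cannot be covered by any atom of depth at least $j$. We may therefore remove all worlds with a walk of length $j$ and discard all atoms of depth at least $j$.

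Let $T^*$ be the set of remaining worlds and list the remaining atoms, of which there are at most $\log n$ per depth. The equivalence follows from Lemma 2.6.

For the running time, let $P_j$ and $Q_j$ be the sets of propositions occurring in positive and in negative literals of depth $j$. A world $u$ agrees with one of these literals iff $\pi(u)\cap P_j\ne\emptyset$ or $|\pi(u)\cap Q_j|<|Q_j|$. This is tested in one pass over $\pi(u)$. Then $j$ backward passes over $R$ find the covered worlds. The leaf $\top$, the existence of walks and the sets $A_i(s)$ for the $O(\log n)$ listed atoms are handled by backward passes as well. ∎

Trying all choices for the listed atoms would give the exponent $(d+1)2^k+1$. We save $d+1$ by enumerating the functions only up to complementation. What remains is a satisfiability problem in which the variable sets of the clauses are nested. Such formulae are $\beta$-acyclic and thus tractable [OPS13], but we need the explicit description below.

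Call a choice $g=(g_1,\dots,g_m)$ *normal* if $g_i(\bar0)=0$ for all $i$. Every choice is uniquely of the form $g\oplus b=(g_i\oplus b_i)_{i\le m}$ with $g$ normal and $b\in\{0,1\}^m$. The number of normal choices is at most
$$2^{(2^k-1)m}\le n^{e-1}.\tag{1}$$

Fix a normal $g$ and a world $s\in T^*$. Since the atoms are sorted by depth, the indices $i$ with $A_i(s)\neq\emptyset$ form an initial segment $\{1,\dots,m(s)\}$. For each such $i$, at least one value of $b_i$ makes atom $i$ cover $s$. If both values do so for some $i$, then $s$ is covered for every $b$.

Otherwise we call $s$ *critical* for $g$ and define a word $w_g(s)\in\{0,1\}^{m(s)}$. Its $i$th letter is the value of $b_i$ for which atom $i$ does not cover $s$. Then
$$s\text{ is uncovered under }g\oplus b\iff w_g(s)\text{ is a prefix of }b.\tag{2}$$

Let $P_g$ consist of the empty word and all prefixes of the words $w_g(s)$. An *exit* is either a word of length $m$ in $P_g$, or a word $yc\notin P_g$ with $y\in P_g$, $|y|<m$ and $c\in\{0,1\}$. There are at most $2(nm+1)$ exits.

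**Lemma 3.2.** *Let $x$ be an exit for $g$ and let $b\in\{0,1\}^m$ extend $x$. The worlds of $T^*$ left uncovered by $g\oplus b$ are the critical worlds $s$ for which $w_g(s)$ is a prefix of $x$. Every $b\in\{0,1\}^m$ extends an exit.*

*Proof.* If $b\in P_g$, then $b$ is an exit. Otherwise the shortest prefix of $b$ outside $P_g$ is an exit. As $P_g$ is closed under prefixes, no word of $P_g$ properly extends an exit. So $w_g(s)$ is a prefix of $b$ iff it is a prefix of $x$, and (2) applies. ∎

**Theorem 3.3.** *For fixed $k,d\ge0$, the problem $\mathrm{MC}_{k,d}$ can be solved in time $\tilde O(N+|T|^e)$. Furthermore, $F_{W,\varphi}$ has a monotone circuit of depth three and size $\tilde O(|S|^e)$ for every $W$ and every $\varphi\in\mathsf D_{k,d}$.*

*Proof.* Accept if $T$ is empty, and otherwise apply Lemma 3.1. For each normal $g$, build the binary tree $P_g$, mark the nodes $w_g(s)$, and search for an exit without a marked prefix. This takes time $\tilde O(n)$ for each $g$. By Lemmas 3.1 and 3.2, such an exit exists for some $g$ iff $W,T\models\varphi$. The time bound follows from (1).

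For the circuit apply the same lemmas with $T=S$, and let $t_s$ be the input bit of the world $s$. Then
$$F_{W,\varphi}=\bigwedge_{g}\ \bigwedge_{x\text{ exit for }g}\ \ \bigvee_{y\text{ prefix of }x}\ \ \bigvee_{s:\,w_g(s)=y}t_s ,$$
where empty disjunctions are $0$. The first two conjunctions form one gate, and the innermost gate for $(g,y)$ is shared by all exits. Each $g$ thus contributes $\tilde O(|S|)$ wires. ∎

**Corollary 3.4.** *Model checking for the fragment with $\Diamond$, $\vee$, atomic negation and dependence atoms of arity zero is in P, even if the modal depth is unbounded.*

*Proof.* Omit the second step in the proof of Lemma 3.1, so that only $m\le|\varphi|$ is guaranteed. Lemma 3.2 does not use the bound on $m$. There is just one normal choice, and all steps take polynomial time. ∎

The exits also give a reduction to satisfiability with few variables. It will supply one direction of our equivalence.

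**Proposition 3.5.** *Given an instance of $\mathrm{MC}_{k,d}$ with $n=|T|\ge1$, one can compute in time $\tilde O(N+n^2)$ a list of $\tilde O(n)$ CNF formulae, each with at most $(e-1)\log n$ variables and $n$ clauses, such that $W,T\models\varphi$ iff one of them is satisfiable.*

*Proof.* Apply Lemma 3.1. If $T^*$ is empty, output the empty conjunction. Otherwise regard the table entries $f_i(a)$ as Boolean variables, and let $\Gamma$ contain for each $s\in T^*$ the clause
$$\bigvee_{i\le m(s)}\ \bigvee_{(a,c)\in A_i(s)}[f_i(a)=c].$$
Tautological clauses are dropped. Then $\Gamma$ is satisfiable iff $W,T\models\varphi$.

For $s\in T^*$ and $i\le m(s)$ fix one pair $(a_i^s,c_i^s)\in A_i(s)$. For $s\in T^*$, $0\le t\le m(s)$ and $c\in\{0,1\}$, obtain $\Gamma_{s,t,c}$ from $\Gamma$ by substituting
$$f_i(a_i^s):=1-c_i^s\quad(i\le t),\qquad f_i(\bar0):=c\quad(i>t).$$
One entry of each table is fixed, so at most $(2^k-1)m\le(e-1)\log n$ variables remain. There are at most $2n(m+1)$ of these formulae. If one of them is satisfiable, so is $\Gamma$.

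Conversely, suppose that $\Gamma$ is satisfiable. By Lemma 3.2 there are a normal $g$ and an exit $x$ such that $g\oplus b$ satisfies $\Gamma$ for every extension $b$ of $x$. Write $x=yc$ if $x\notin P_g$, and otherwise put $y=x$ and $c=0$. Let $t=|y|$, $b=yc^{m-t}$ and $f=g\oplus b$. Then $f$ satisfies $\Gamma$, and $f_i(\bar0)=c$ for $i>t$.

If $t=0$, then $f$ satisfies $\Gamma_{s,0,c}$ for any $s$. If $t>0$, then $y$ is a prefix of some $w_g(s)$. None of the first $t$ atoms covers this $s$ under $f$, so $f_i(a_i^s)=1-c_i^s$ for $i\le t$. Hence $f$ satisfies $\Gamma_{s,t,c}$. ∎

## 4 Encoding satisfiability

We now encode CNF formulae with $v$ variables and small linear width in structures with about $2^{v/e}$ worlds. The reduction has two steps, which meet at the following kind of clause.

**Definition 4.1.** (Grid clauses) Arrange $e\ell$ Boolean variables in $e$ rows and $\ell$ columns. A *grid clause* is a clause that has at most one literal from each column.

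The first step shows that grid clauses can be expressed by worlds. As in [EL12, Theorem 4.8], short paths are used to fix some table entries. Here a whole depth level is fixed at once.

**Lemma 4.2.** *Let $C_1,\dots,C_M$ be grid clauses with $e$ rows and $\ell\ge1$ columns, where $M\ge1$. In time $M2^\ell(\ell+\log M)^{O(1)}$ one can construct a formula $\varphi\in\mathsf D_{k,d}$, a structure $W$ with $O(M2^\ell)$ worlds, and pairwise disjoint teams $U_0,\dots,U_M$ such that for every $I\subseteq\{1,\dots,M\}$*
$$\bigwedge_{t\in I}C_t\text{ is satisfiable}\iff W,\ U_0\cup\bigcup_{t\in I}U_t\models\varphi .$$
*The structure is a disjoint union of paths with at most $d$ edges each.*

*Proof.* For $i\le\ell$ take a tuple $\bar p_i$ of $k$ propositions and a proposition $q_i$, all distinct, and let
$$\varphi=\bigvee_{j=0}^d\ \bigvee_{i=1}^{\ell}\ \Diamond^j\,\mathrm{dep}(\bar p_i;q_i).$$
A choice consists of tables $f_{j,i}:\{0,1\}^k\to\{0,1\}$. Index the rows of the grid by the pairs $(j,a)\in\{0,\dots,d\}\times\{0,1\}^k$ other than the pairs $(j,\bar0)$ with $j<d$. There are $(d+1)2^k-d=e$ of them. Identify the variable in row $(j,a)$ and column $i$ with $f_{j,i}(a)$.

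Consider a path $u_0\to\dots\to u_h$ with $h\le d$, where $u_j(\bar p_i)=a_{j,i}$ and $u_j(q_i)=c_{j,i}$. Its first world is covered iff
$$\bigvee_{j\le h}\ \bigvee_{i\le\ell}\ [f_{j,i}(a_{j,i})=c_{j,i}].$$
Thus any clause with exactly one literal from each table of depth at most $h$, and no other literal, is *realised* by the first world of a suitable path. We take a new path for each clause that we realise.

The team $U_0$ realises, for every $h<d$ and every $z\in\{0,1\}^\ell$ other than $1^\ell$, the clause
$$\bigvee_{j<h}\ \bigvee_{i\le\ell}[f_{j,i}(\bar0)=1]\ \vee\ \bigvee_{i\le\ell}[f_{h,i}(\bar0)=z_i].$$
If $f_{j,i}(\bar0)=0$ for all $j<h$ and all $i$, then the clauses for $h$ exclude exactly the nonzero values of the vector $(f_{h,i}(\bar0))_{i\le\ell}$. By induction on $h$, a choice covers $U_0$ iff
$$f_{j,i}(\bar0)=0\quad\text{for all }j<d\text{ and }i\le\ell.\tag{3}$$

The clause $C_t$ has at most one literal from each table. For every table $f_{j,i}$ with $j<d$ that it does not use, add the literal $[f_{j,i}(\bar0)=1]$, which is false under (3). For all tables $f_{d,i}$ that it does not use, add literals $[f_{d,i}(\bar0)=z_i]$, in all possible ways of choosing the bits $z_i$. This gives at most $2^\ell$ clauses, and under (3) their conjunction is equivalent to $C_t$. Let $U_t$ realise them.

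Condition (3) does not restrict the grid variables, so the equivalence follows from Lemma 2.6. There are at most $(M+d)2^\ell$ paths. ∎

**Example 4.3.** Let $k=d=1$ and $\ell=2$. The three rows are $x_i=f_{0,i}(1)$, $y_i=f_{1,i}(0)$ and $z_i=f_{1,i}(1)$. The team $U_0$ has three isolated worlds, in which $p_1,p_2$ are false and $(q_1,q_2)$ takes the values $00$, $01$ and $10$. It forces $f_{0,1}(0)=f_{0,2}(0)=0$.

The clause $x_1\vee\neg z_2$ gets two paths $u_0\to u_1$. In both we have $\pi(u_0)=\{p_1,q_1,q_2\}$, while $\pi(u_1)$ is $\{p_2\}$ in one and $\{p_2,q_1\}$ in the other. Given the forced values, they express $x_1\vee\neg y_1\vee\neg z_2$ and $x_1\vee y_1\vee\neg z_2$.

For the second step we need good codes with sparse parity checks. The following lemma is the construction of [SS96]. We include a proof because we need it for every large length. Let $h_2$ denote the binary entropy function.

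**Lemma 4.4.** *For every $\varepsilon\in(0,1]$ there are $\Delta\ge2$ and $\gamma>0$ such that for all large $L$ one can compute in polynomial time a matrix $H\in\mathbb F_2^{\kappa\times L}$ with the following properties. We have $\kappa\le\varepsilon L$, each row and each column has at most $\Delta$ ones, and every $y\neq0$ with $Hy=0$ has more than $\gamma L$ ones.*

*Proof.* Choose $\beta\in(0,1/2)$ with $h_2(\beta)\le\varepsilon/8$. For every square $u$, the Gabber–Galil graph is an explicit $8$-regular multigraph on $u$ vertices whose nontrivial eigenvalues have absolute value at most $5\sqrt2$ [HLW06, Theorem 8.2]. A suitable fixed power has degree $\Delta\ge16/\varepsilon$ and nontrivial eigenvalues of absolute value at most $\beta\Delta/2$.

There is a binary linear code of length $\Delta$ with $\lfloor\varepsilon\Delta/4\rfloor$ parity checks and no nonzero word of weight at most $\beta\Delta$. Indeed, for random checks the expected number of such words is at most $2^{h_2(\beta)\Delta-\lfloor\varepsilon\Delta/4\rfloor}<1$.

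Let $u$ be the least square with $\Delta u\ge L$. For large $L$ we have $\Delta u\le2L$. Place a bit on each of the $\Delta u$ edges of the bipartite double cover of the power graph, and impose the checks of the small code at each of its $2u$ vertices. There are at most $\varepsilon\Delta u/2\le\varepsilon L$ checks. Each involves at most $\Delta$ bits, and each bit lies in at most $\Delta$ checks.

Consider a nonzero solution of weight $w$. Let $A$ and $A'$ be the sets of vertices on the two sides that are incident with a one, and let $a=\max(|A|,|A'|)$. Each of these vertices is incident with at least $\beta\Delta$ ones. The expander mixing lemma bounds the number of edges between $A$ and $A'$ and gives
$$\beta\Delta a\le w\le\Delta a^2/u+\beta\Delta a/2 .$$
Hence $a\ge\beta u/2$ and $w\ge\beta^2L/2$. Deleting all but $L$ columns preserves these bounds, and $\gamma=\beta^2/3$ works. ∎

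We refer to the rows of $H$ as *checks*. The idea of the next proof is to surround the columns touched by a clause with disjoint layers of further columns. Each row of the grid is then decoded from its own layer.

**Lemma 4.5.** *For all $e\ge1$ and $\varepsilon\in(0,1]$ there is $\delta>0$ such that for all large $v$ the following can be computed in time $O(2^{\varepsilon v})$:*

- *a grid with $e$ rows and $\ell\le(1+\varepsilon)v/e$ columns;*
- *a set $\Lambda_0$ of grid clauses, and a set $\Lambda_C$ of grid clauses for each clause $C$ of width at most $\delta v$ over $v$ given variables, with sizes adding up to at most $2^{\varepsilon v}$.*

*A set $\Gamma$ of such clauses $C$ is satisfiable iff $\Lambda_0\cup\bigcup_{C\in\Gamma}\Lambda_C$ is satisfiable.*

*Proof.* Let $L=\lceil v/e\rceil$, and take $H,\Delta,\gamma$ from Lemma 4.4 with $\kappa\le\varepsilon L/(2e)$. Choose $\delta\in(0,1/2)$ so small that
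$$e\Delta^{2e}\delta\le\gamma\qquad\text{and}\qquad h_2(\delta)+\delta+(e+1)\Delta^{2e}\delta\le\varepsilon/2.\tag{4}$$

Pad the given variables with dummies and arrange them in rows $x^1,\dots,x^e$ of length $L$. For each row $\rho$ and each check $t$ introduce a variable $z^\rho_t$ and put it in a new column of its own, whose other entries stay unused. Then $\ell=L+e\kappa\le(1+\varepsilon)v/e$ for large $v$.

The set $\Lambda_0$ expresses the equations
$$z^\rho=Hx^\rho\qquad(1\le\rho\le e).$$
A single scalar equation involves at most $\Delta+1$ variables, all in different columns. So it is a conjunction of at most $2^\Delta$ grid clauses. Every assignment to the $x$-variables extends uniquely to a solution of $\Lambda_0$.

Now let $C$ have width at most $\delta v$, and let $B_1\subseteq\{1,\dots,L\}$ be the set of columns of its variables. Obtain $B_{\rho+1}$ from $B_\rho$ by adding all positions of all checks that meet $B_\rho$. Then $|B_{\rho+1}|\le\Delta^2|B_\rho|$. By (4), for $\rho\le e+1$,
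$$|B_\rho|\le\Delta^{2e}\delta v\le\gamma L .$$
Define
$$Y_C=\bigcup_{\rho=1}^e\Big(\{x^\rho_i\mid i\in B_{\rho+1}\setminus B_\rho\}\cup\{z^\rho_t\mid\text{check }t\text{ meets }B_\rho\}\Big).$$
The layers $B_{\rho+1}\setminus B_\rho$ are disjoint and every $z$-variable has its own column. Hence $Y_C$ has at most one variable in each column. Also
$$|Y_C|\le|B_{e+1}|+e\Delta|B_e|\le(e+1)\Delta^{2e}\delta v.$$

**Claim.** Two solutions of $\Lambda_0$ that agree on $Y_C$ agree on all variables of $C$.

*Proof of the claim.* Fix $\rho$, and let $y\in\mathbb F_2^L$ be the difference of the two values of $x^\rho$. Let $y'$ equal $y$ on $B_\rho$ and zero elsewhere. A check that misses $B_\rho$ vanishes on $y'$.

A check $t$ that meets $B_\rho$ has all its positions in $B_{\rho+1}$, and $y$ vanishes on $B_{\rho+1}\setminus B_\rho$. Therefore $(Hy')_t=(Hy)_t$. This is zero because the two solutions agree on $z_t^\rho$.

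So $Hy'=0$. As $y'$ has at most $\gamma L$ ones, $y'=0$. Since $B_1\subseteq B_\rho$ for every $\rho$, the claim follows.

For each assignment to $Y_C$ that extends to a solution of $\Lambda_0$ falsifying $C$, put into $\Lambda_C$ the clause over $Y_C$ that excludes this assignment. These are grid clauses. By the claim, a solution of $\Lambda_0$ satisfies $\Lambda_C$ iff it satisfies $C$. This proves the equivalence.

Whether an assignment to $Y_C$ extends in this way is decided by solving a linear system over $\mathbb F_2$. There are at most $2^{(h_2(\delta)+\delta)v}$ clauses $C$, and $|\Lambda_C|\le2^{|Y_C|}$. By (4), both the total size and the running time are at most $2^{\varepsilon v/2}v^{O(1)}$. ∎

Combining the two steps gives one structure and one formula that serve for all CNF formulae of small linear width. Only the team varies.

**Theorem 4.6.** *For all $k,d\ge0$ and $\varepsilon\in(0,1]$ there is $\delta>0$ such that for all large $v$ one can compute, in time $O(2^{(1+\varepsilon)v/e})$, a formula $\varphi\in\mathsf D_{k,d}$, a structure $W$, and pairwise disjoint teams $T_0$ and $T_C$, one for each clause $C$ of width at most $\delta v$ over $v$ given variables, with the following property. For every set $\Gamma$ of such clauses,*
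$$\Gamma\text{ is satisfiable}\iff W,\ T_0\cup\bigcup_{C\in\Gamma}T_C\models\varphi .$$
*The structure is a disjoint union of paths with at most $d$ edges each, and the whole output has length at most $2^{(1+\varepsilon)v/e}$.*

*Proof.* Apply Lemma 4.5 with $\varepsilon'=\varepsilon/(4e)$. List the clauses of $\Lambda_0$ and of all sets $\Lambda_C$, keeping repetitions, and apply Lemma 4.2 to this list. Let $T_0$ be the union of $U_0$ and the teams for $\Lambda_0$, and let $T_C$ be the union of the teams for $\Lambda_C$. Time and output length are at most
$$2^{\varepsilon'v+(1+\varepsilon')v/e}\,v^{O(1)}\le2^{(1+\varepsilon/2)v/e}\,v^{O(1)}.\qquad∎$$

## 5 Lower bounds

We first treat algorithms. Schuler's width reduction [Sch05] removes the restriction on the clause width. For linear width it takes a particularly simple form.

**Lemma 5.1.** *Fix $\delta>0$. From a CNF formula $\Gamma$ with $v\ge2/\delta$ variables one can compute in polynomial time a list of CNF formulae of width at most $\delta v$ over the same variables such that $\Gamma$ is satisfiable iff one of them is.*

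*Proof.* Let $w=\lfloor\delta v\rfloor\ge\delta v/2$, and let $\Gamma$ have $M$ clauses. As long as some clause has more than $w$ literals, let $D$ consist of $w$ of them and branch. In the first branch replace the clause by $D$. In the second set all literals of $D$ to false and simplify. The current formula is satisfiable iff one of the two new formulae is.

The first kind of step lowers the number of long clauses. The second kind does not raise it and eliminates $w$ variables. So a path of the search tree has at most $M+v$ steps, of which at most $2/\delta$ are of the second kind. The tree therefore has at most $(M+v+1)^{2/\delta}$ leaves, and we output their formulae. ∎

**Theorem 5.2.** *The following statements are equivalent.*

1. *The CNF-SAT hypothesis holds.*
2. *$\tau(k,d)=e(k,d)$ for all $k,d\ge0$.*
3. *For every $\theta>0$ there are infinitely many pairs $(k,d)$ with $k\ge1$ and $\tau(k,d)\ge(1-\theta)e(k,d)$.*

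*If they fail, there are constants $\eta>0$ and $c$ with $\tau(k,d)\le(1-\eta)e(k,d)+c$ for all $k,d$.*

*Proof.* Suppose that statement 2 fails. By Theorem 3.3 we then have $1\le\tau(k,d)<e$ for some pair $(k,d)$. Choose $a$ with $\tau(k,d)<a<e$, and choose $\varepsilon\in(0,1]$ with $(1+\varepsilon)a/e=1-\eta$ for some $\eta>0$. Take $\delta$ from Theorem 4.6.

Given a CNF formula $\Gamma$ of width at most $\delta v$, construct the instance of that theorem and run an $O(N^a)$ algorithm on it. This decides satisfiability in time $O(2^{(1-\eta)v})+|\Gamma|^{O(1)}$. By Lemma 5.1, arbitrary CNF formulae can then be decided in time $2^{(1-\eta)v}|\Gamma|^{O(1)}$. Thus statement 1 implies statement 2, which clearly implies statement 3.

Now suppose that statement 1 fails, with constants $\eta\in(0,1)$ and $c_0\ge1$. The $\tilde O(n)$ formulae of Proposition 3.5 each have length $\tilde O(n)$ and at most $(e-1)\log n$ variables. So $\mathrm{MC}_{k,d}$ can be solved in time
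$$\tilde O\big(N+n^{1+c_0+(1-\eta)(e-1)}\big).$$
This gives $\tau(k,d)\le(1-\eta)e+c_0+1$ for all $k,d$. For $k\ge1$ we have $e\ge\max(2^k,d+2)$, so only finitely many such pairs have $e$ below any given bound. Hence statement 3 fails for $\theta=\eta/2$. ∎

For circuits no hypothesis is needed. Let $\mathrm{Clique}^r_{t,m}$ be the Boolean function that has an input $x_E$ for each $r$-element subset $E$ of $m$ vertices, and that tests whether there are $t$ vertices all of whose $r$-element subsets are edges. We use two known lower bounds. The second concerns constant-depth circuits only and is unaffected by the recent algorithms for hypercliques [Fis26].

**Theorem 5.3.**

1. (Alon and Boppana [AB87]) *For fixed $t\ge3$, monotone circuits for $\mathrm{Clique}^2_{t,m}$ have size $\Omega((m/\log m)^t)$.*
2. (Amano [Ama10]; see also [Chu26, Section 1.2]) *For every $\theta>0$ there is $r\ge3$ such that, for every fixed $t>r$ and every fixed depth, circuits of that depth for $\mathrm{Clique}^r_{t,m}$ have size $\Omega(m^{(1-\theta)t})$.*

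**Theorem 5.4.** *For all $k,d\ge0$ we have $\mu(k,d)=\alpha(k,d)=e(k,d)$. The lower bounds hold already for disjoint unions of paths with at most $d$ edges each.*

*Proof.* The upper bounds are contained in Theorem 3.3. For the lower bounds fix $\varepsilon,\theta\in(0,1)$ and take $\delta$ from Theorem 4.6. Let $r=2$ in the monotone case, and let $r$ be given by Theorem 5.3(2) in the constant-depth case. Fix $t>r$ with $t\ge r/\delta$.

Let $m$ be a large power of two and $v=t\log m$. Divide $v$ variables into $t$ groups, which name vertices $y_1,\dots,y_t$ in binary. A condition $y_i\ne w$ is then a clause of width $\log m$.

Let $\Gamma_0$ contain the clauses $y_i\ne w\vee y_{i'}\ne w$ for all $i<i'$ and all vertices $w$. For each set $E$ of $r$ vertices, let $\Gamma_E$ contain the clauses
$$y_{i_1}\ne w_1\vee\dots\vee y_{i_r}\ne w_r$$
for all $i_1<\dots<i_r$ and all orderings $w_1,\dots,w_r$ of $E$. These sets of clauses are pairwise disjoint, and all widths are at most $r\log m\le\delta v$. A hypergraph has a clique on $t$ vertices iff $\Gamma_0\cup\bigcup_{E:\,x_E=0}\Gamma_E$ is satisfiable.

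Take $W$, $\varphi$ and the teams from Theorem 4.6. In $F_{W,\varphi}$ substitute

- $1$ for the worlds of $T_0$ and of the teams $T_C$ with $C\in\Gamma_0$,
- $\neg x_E$ for the worlds of the teams $T_C$ with $C\in\Gamma_E$,
- $0$ for all other worlds.

The result is the negation of $\mathrm{Clique}^r_{t,m}$. By De Morgan's laws, a circuit for $F_{W,\varphi}$ therefore yields a circuit for $\mathrm{Clique}^r_{t,m}$ of the same size and depth. The two negations of each $x_E$ cancel, so the new circuit is monotone if the old one is.

Suppose that all functions $F_{W,\varphi}$ have circuits of size $O(|S|^c)$ in the class under consideration, where $c\geq0$. Since $|S|\le m^{(1+\varepsilon)t/e}$, we obtain circuits of size $O(m^{c(1+\varepsilon)t/e})$ for $\mathrm{Clique}^r_{t,m}$. Adding isolated vertices extends this bound from powers of two to all $m$. Theorem 5.3 now gives $c(1+\varepsilon)/e\ge1-\theta$. As $\varepsilon$ and $\theta$ were arbitrary, $c\ge e$. ∎

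## 6 Conclusion

Model checking for the $\{\Diamond,\vee\}$ fragment with arity $k$ and modal depth $d$ can be done with exponent $(d+1)(2^k-1)+1$ (Theorem 3.3). This value is exact for monotone and for constant-depth circuits (Theorem 5.4). It is exact for deterministic algorithms, for all $k$ and $d$, if and only if the CNF-SAT hypothesis holds (Theorem 5.2).

The upper and the lower bound account for the exponent in the same way. At each depth only about $\log n$ atoms matter, and each has a table with $2^k$ entries. One entry per table can be left to a search in a prefix tree, at the total cost of a single factor $n$. All other entries can be made to carry the variables of a general satisfiability instance.

Two questions remain. If the CNF-SAT hypothesis fails, Theorem 5.2 gives faster algorithms only when $e(k,d)$ is large. We do not know whether disjunctions of unary atoms could then be checked in time $O(N^{2-\eta})$ for some $\eta>0$. We also do not know whether the unconditional bound extends to constant-depth circuits with parity gates.
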